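# How Many Random Transformations? A Phase Transition in the Power of the Double GANs Conditional Independence Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The double GANs test of Shi, Xu, Bergsma and Li (2021) draws $B$ random transformations of each of two variables and rejects conditional independence when the largest of the $B^2$ studentized residual covariances is large. We ask how its power depends on $B$, and find that the dependence is not monotone. For transformations drawn from $k$-dimensional spaces, the problem reduces to detecting a $k\times k$ matrix in Gaussian noise. For isotropic noise, the squared detection boundary is $k^2/\log B$ below the threshold $B=e^{k/4}$, so it falls to the optimal order $k$. Past the threshold it rises to $k^{4/3}$. For smooth alternatives, this gives three rates: polynomially many transformations attain essentially the estimation rate, a suitable exponential number attains the minimax testing rate, and the supremum over the whole space misses the minimax rate by a power of the sample size. The main tool is a formula that approximates the random maximum by an explicit norm of the singular values.

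## 1 Introduction

Many tests of conditional independence look for correlation between transformed variables after adjusting for confounders. A good transformation is rarely known in advance, so one tries many. We consider the hypotheses
$$
\mathcal H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad \mathcal H_1: X\not\perp\!\!\!\perp Y\mid Z
$$
and the double generative adversarial networks (GANs) test of Shi et al. (2021). That test draws $B$ random functions of $X$ and $B$ random functions of $Y$, and centers them using two generators. It then maximizes the studentized generalized covariance measure (GCM) over the $B^2$ pairs and calibrates the maximum by multiplier bootstrap.

The random maximum is meant to approximate a supremum over two function spaces. Accordingly, Shi et al. recommend a large $B$, limited by computing cost. We ask whether this is right when computation is free. Does the supremum have more power than its random approximation?

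It can have much less. Suppose the function spaces have dimension $k$. The GCMs are then bilinear forms in a $k\times k$ matrix that is approximately Gaussian, with some mean $\Theta$. For isotropic noise, we determine the size of $\|\Theta\|_F^2$ at which the worst-case power passes from the nominal level to one.

| Number of transformations | Detection boundary for $\Vert\Theta\Vert_F^2$ |
|---|---|
| $B\to\infty$ and $\log B\le(1-\delta)k/4$ | $k^2/\log B$ |
| $\log B\ge k/4+k^{2/3+\delta}$ | $(1-\sqrt e\,B^{-2/k})\,k^{4/3}$ |
| $B=\infty$ | $k^{4/3}$ |

The best order attainable by any test is $k$. The random maximum therefore reaches the optimal order at $B=e^{k/5}$ and has lost it at $B=e^{k/3}$.

We first establish the boundary below the threshold, for any well-conditioned covariance; see Theorem 1. We then show that an exponentially large random maximum is close to a deterministic matrix norm; see Theorem 2. This gives the boundary above the threshold and a Tracy–Widom limit; see Theorem 3. Finally, we transfer these results to the bootstrap test with imperfect generators and derive its nonparametric separation rates; see Theorems 4 and 5.

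Section 2 reviews related work, Section 3 defines the test, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Literature review on tests with many transformations

### 2.1 Maximum-type tests

Maximizing a studentized statistic over contrasts goes back to Roy (1953). Shah and Peters (2020) introduced the GCM and used a maximum of GCMs for multivariate data. Shi et al. (2021) proved that their test, with $B$ polynomial in the sample size, is consistent against fixed departures from weak conditional independence (Daudin, 1980). Their result gives no separation rate and does not compare values of $B$.

One limitation of a finite maximum holds for every choice of transformations.

**Proposition 1.** *Let $g\sim N(0,I_d)$, let $e_1,\dots,e_N$ be unit vectors, and put $T(x)=\max_j|\langle e_j,x\rangle|$. Let $c$ be the upper $\alpha$ quantile of $T(g)$. If $\vartheta$ is an independent centered Gaussian vector with covariance at most $\eta^2I_d$, then*
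$$
\Pr\{T(\vartheta+g)>c\}\le\alpha+C_\alpha\eta^2\log(2N).
$$

A signal spread over $k^2$ dimensions thus needs squared norm of order $k^2/\log B$ to be detected. This applies to the Gaussian limit of a maximum of $B^2$ GCMs over any function classes, including networks with all weights random. The question is when this bound is attained.

### 2.2 Sum-type tests

Kernel tests aggregate squared GCMs instead of maximizing them; see Zhang, Huang, Yang and Shao (2024) and Bergen, Sejdinovic and Didelez (2026). For sum-type two-sample tests, Choi and Kim (2024) studied how many random features preserve the minimax rate. There the test with infinitely many features is optimal and the aim is to approximate it. In our setting that limit is suboptimal. Cha, Lee, Schrab and Kim (2026) found that power is not monotone in the number of Monte Carlo permutations. Their effect comes from an integer cutoff, whereas ours changes the separation rate.

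### 2.3 Random polytopes and spin glasses

The closest mathematical results come from outside testing. Building on a random polytope of Nazarov (2003), De, Nadimpalli and Servedio (2023) showed that exponentially many halfspaces in $\sqrt d$ are necessary and sufficient to approximate a Euclidean ball of Gaussian measure $1/2$ in $\mathbb R^d$. With $d=k^2$, this is the scale of Proposition 1 and Theorem 1. Their directions are unrestricted, so the limit of infinitely many directions is the ball itself. Our directions are rank-one matrices that share factors, and the limit is an operator norm ball.

Ben Arous, Gayrard and Kuptsov (2008) studied spin glass energies on randomly sampled sets of configurations. Baik and Lee (2020) proved that the free energy of the bipartite spherical Sherrington–Kirkpatrick model passes from Gaussian to Tracy–Widom fluctuations as the temperature falls. Theorem 3(a) is an analogue of their low-temperature expansion, with $B$ playing the role of inverse temperature. We are not aware of earlier versions of the formula in Theorem 2 or of the two detection boundaries.

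## 3 The testing procedure and its Gaussian limit

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Matrices in $\mathbb R^{k\times k}$ are also regarded as vectors in $\mathbb R^{k^2}$. The level $\alpha\in(0,1)$ is fixed.

### 3.1 Test statistic

Let $\varphi$ and $\psi$ be feature maps into $\mathbb R^k$. We take the function spaces to be $\mathbb H_1=\{u^\top\varphi\}$ and $\mathbb H_2=\{v^\top\psi\}$, with isotropic normal coefficients. This corresponds to networks with a shared hidden layer and random output weights. Studentization removes the scale of the coefficients. We may therefore draw $u_1,\dots,u_B,v_1,\dots,v_B$ independently and uniformly from the unit sphere $\mathbb S^{k-1}$. We call these the *directions*.

The generators are trained on a separate fold and are treated as fixed. For each of $n$ i.i.d. observations $(X_i,Y_i,Z_i)$, they produce $M\ge1$ pseudo samples $\widetilde X_i^{(m)}$ and $\widetilde Y_i^{(m)}$. Given $Z_i$, these are independent of each other and of $(X_i,Y_i)$. Define
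$$
\xi_i=\Big\{\varphi(X_i)-\frac1M\sum_{m=1}^M\varphi(\widetilde X_i^{(m)})\Big\}\Big\{\psi(Y_i)-\frac1M\sum_{m=1}^M\psi(\widetilde Y_i^{(m)})\Big\}^\top .
$$
Let $\widehat A=n^{-1/2}\sum_i\xi_i$, and let $\widehat\Sigma$ be the sample covariance of the $\xi_i$, with divisor $n$. For a matrix $A$ and a covariance $\Sigma$ on $\mathbb R^{k^2}$, put
$$
T_B(A;\Sigma)=\max_{j,l\le B}\frac{|u_j^\top Av_l|}{\langle u_jv_l^\top,\Sigma(u_jv_l^\top)\rangle^{1/2}}.
$$
The test statistic is $\widehat T=T_B(\widehat A;\widehat\Sigma)$. For $B=\infty$, the maximum runs over all pairs of unit vectors.

### 3.2 Bootstrap for the critical value

The Gaussian multiplier bootstrap replaces $\widehat A$ by a draw from $N(0,\widehat\Sigma)$. The test rejects when $\widehat T$ exceeds the upper $\alpha$ quantile $\widehat c$ of the resulting statistic, given the data and the directions. We use this exact quantile rather than a Monte Carlo estimate of it.

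### 3.3 The Gaussian model

Let $\delta_X(Z)=E\{\varphi(X)-\varphi(\widetilde X)\mid Z\}$, and define $\delta_Y$ likewise. The matrix $\widehat A$ has covariance $\Sigma=\operatorname{cov}(\xi_1)$ and mean
$$
\Theta=\sqrt n\,E\big[\operatorname{cov}\{\varphi(X),\psi(Y)\mid Z\}+\delta_X(Z)\delta_Y(Z)^\top\big].\tag{1}
$$
In the Gaussian model we observe $\Theta+G$, where $G\sim N(0,\Sigma)$. Let $c_B$ be the upper $\alpha$ quantile of $T_B(G;\Sigma)$ given the directions. The power, averaged over the directions, is
$$
\pi_B(\Theta;\Sigma)=\Pr\{T_B(\Theta+G;\Sigma)>c_B\}.
$$
It is at least $\alpha$ by Anderson's inequality. We omit $\Sigma$ from the notation when $\Sigma=I$.

Let $k\to\infty$, with $B$ and $\theta$ depending on $k$. We call $d_k$ the *detection boundary* if $\inf_{\|\Theta\|_F\ge\theta}\pi_B(\Theta;\Sigma)$ tends to $\alpha$ when $\theta^2/d_k\to0$, and to one when $\theta^2/d_k\to\infty$. The best boundary among all tests is $k$, attained by the chi-square test (Ingster and Suslina, 2003).

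## 4 Asymptotic theory

We first show that Proposition 1 is sharp over an exponentially long range of $B$.

**Theorem 1 (Below the threshold).** *Fix $0<c_1\le c_2$ and $\delta\in(0,1)$, and let $\kappa=c_2/c_1$. Suppose $c_1I\preceq\Sigma\preceq c_2I$, $B\to\infty$, and $\log B\le(1-\delta)k/(4\kappa)$. Then the detection boundary is $k^2/\log B$.*

To go further, we describe the random maximum for a fixed matrix. If $A$ has singular values $\sigma_1\ge\dots\ge\sigma_k$, define for $0\le\beta<1$
$$
F_\beta(A)=\inf_{z\ge\sigma_1}\{z-\beta D(z)\},\qquad D(z)=\prod_{j=1}^k(z^2-\sigma_j^2)^{1/(2k)}.
$$

**Theorem 2 (Spectral formula).** *The function $F_\beta$ is a norm, and $(1-\beta)\|A\|\le F_\beta(A)\le\|A\|$. Fix $c_0>0$. Suppose $e^{c_0k}\le B\le\infty$ and $\|A\|_F^2\ge c_0k\|A\|^2$, and set $\beta=B^{-2/k}$. Then, for a constant $C$ depending only on $c_0$,*
$$
\Pr\Big\{|T_B(A)-F_\beta(A)|>C\|A\|\frac{\log k}{k}\Big\}\le\frac Ck .
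$$

For a standard Gaussian matrix and $\beta<e^{-1/2}$, that is, $B>e^{k/4}$, the infimum is essentially attained at $z=\sigma_1$. The statistic then inherits the fluctuations of the largest singular value, which hide a weak diffuse signal.

**Theorem 3 (Above the threshold).** *Let $\Sigma=I$ and fix $\delta\in(0,1/3)$. Suppose $\log B\ge k/4+k^{2/3+\delta}$, allowing $B=\infty$. Put $\rho=\sqrt e\,B^{-2/k}$.*

*(a) We have $T_B(G)=(1-\rho)\|G\|+\rho\sqrt k+O_p(k^{-1/2+\delta/2})$, and*
$$
\frac{2^{2/3}k^{1/6}}{1-\rho}\big\{T_B(G)-(2-\rho)\sqrt k\big\}
$$
*converges in distribution to the Tracy–Widom law $\mathrm{TW}_1$.*

*(b) If $\|\Theta\|^2=o\{(1-\rho)k^{1/3}\}$, then $\pi_B(\Theta)\to\alpha$.*

*(c) The detection boundary is $(1-\rho)k^{4/3}$.*

The loss of power occurs at a single alternative, not only in the worst case.

**Example 1.** Let $\Sigma=I$ and $\Theta=k^{1/10}I_k$. By Theorem 1, the power tends to one for $B=\lceil e^{k/5}\rceil$. By Theorem 3(b), it tends to $\alpha$ for every $B\ge e^{k/3}$, including $B=\infty$.

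We next return to the test of Section 3. The approximation below places no upper bound on $B$.

**Theorem 4.** *Suppose $\|\varphi\|^2,\|\psi\|^2\le C_1k$ everywhere and $k^7=o(n)$. Suppose $\|\Sigma-\Sigma_0\|=o(k^{-3/2})$ for some $\Sigma_0$ with $c_1I\preceq\Sigma_0\preceq c_2I$, where $C_1,c_1,c_2$ are positive constants. Then, uniformly in $1\le B\le\infty$ and in the mean $\Theta$ of (1),*
$$
\Pr(\widehat T>\widehat c)=\pi_B(\Theta;\Sigma_0)+o(1).
$$

Finally, we derive nonparametric rates. Let $X,Y\in[0,1]$, and let $Z$ have any dimension. Take $\varphi=\psi$ to have entries $\varphi_j(x)=\sqrt2\cos(\pi jx)$, $1\le j\le k$. Weak conditional independence holds exactly when
$$
f(x,y)=E\{p(x,y\mid Z)-p(x\mid Z)p(y\mid Z)\}=\sum_{j,l\ge1}f_{jl}\varphi_j(x)\varphi_l(y)
$$
vanishes. Measure the error of the generator density $\widetilde p(x\mid Z)$ by
$$
e_X^2=E\int\{\widetilde p(x\mid Z)-p(x\mid Z)\}^2\,dx,
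$$
and define $e_Y$ likewise.

Fix $s>3$, $C_0>1$ and a sequence $\iota_n\to0$. Let $\mathcal P_n$ consist of the distributions and generators for which

- $C_0^{-1}\le p(x,y\mid z)\le C_0$, and both generator densities are at most $C_0$;
- $\sum_{j,l}\max(j,l)^{2s}f_{jl}^2\le1$;
- $\sqrt n\,e_Xe_Y\le\iota_n$.

The last requirement is the product-rate condition of Shi et al., with $L^2$ distance in place of total variation. Let $\Pi_n(\varepsilon)$ be the infimum of the power over members of $\mathcal P_n$ with $\|f\|_2\ge\varepsilon$.

**Theorem 5 (Separation rates).** *Suppose $k^7=o(n)$. For any $B$ and $M$, the type-I error tends to $\alpha$ uniformly over the null members of $\mathcal P_n$. For $2\le B<\infty$, put $\varepsilon_n(B)=(n\log B)^{-s/(2s+2)}$.*

*(a) There is a constant $c>0$ with the following property. If $B\to\infty$, $\log B\le cn^{1/(2s+1)}$ and $k=\lceil(n\log B)^{1/(2s+2)}\rceil$, then $\Pi_n(\varepsilon)\to1$ whenever $\varepsilon/\varepsilon_n(B)\to\infty$.*

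*(b) For any $k$ and $2\le B<\infty$, we have $\Pi_n(\varepsilon)\to\alpha$ whenever $\varepsilon=o\{\varepsilon_n(B)\}$.*

*(c) Fix $\delta>0$. For any $k$ and $e^{(1+\delta)k/4}\le B\le\infty$, we have $\Pi_n(\varepsilon)\to\alpha$ whenever $\varepsilon=o(n^{-s/(2s+4/3)})$.*

*(d) If $\varepsilon=o(n^{-s/(2s+1)})$, every test of asymptotic level $\alpha$ has worst-case power at most $\alpha+o(1)$.*

Part (d) is the classical lower bound for testing in two dimensions, included for comparison. By (a) and (b), polynomial $B$ gives exactly the rate $(n\log n)^{-s/(2s+2)}$. Taking $\log B$ of order $n^{1/(2s+1)}$, as in (a), gives the minimax rate $n^{-s/(2s+1)}$, and no smaller order of $\log B$ does. By (c), the supremum misses that rate by a power of $n$, however $k=o(n^{1/7})$ is tuned.

## 5 Discussion

The number of random transformations acts as a regularization parameter. A maximum over too few transformations misses diffuse dependence, and a maximum over too many is dominated by noise at the edge of the spectrum. In between, the maximum is rate optimal. Since this requires exponentially many transformations, our results favor sum-type statistics when the goal is worst-case power against smooth alternatives at polynomial cost.

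Theorems 1–5 concern linear function spaces and a single data split. For networks with random hidden weights, we have only the lower bound of Proposition 1. We also leave open the exact threshold for anisotropic noise and the boundary in the window between Theorems 1 and 3.

## Appendix A. Proofs

Constants $c,C$ may change between lines. Let $\bar\Phi$ be the standard normal tail function, and let $\mu$ be the uniform law on $\mathbb S^{k-1}\times\mathbb S^{k-1}$. Besides the Slepian, Prékopa and isoperimetric inequalities, we use the following published results.

- **(F1)** If $G$ is centered Gaussian and $K$ is symmetric and convex, then $\Pr(\lambda\Theta+G\in K)$ is nonincreasing in $\lambda\ge0$. Enlarging the covariance cannot increase $\Pr(G\in K)$ (Anderson, 1955).
- **(F2)** The maximum of $N$ jointly Gaussian variables of unit variance lies in an interval of length $h$ with probability at most $h(\sqrt{2\log N}+2)$ (Nazarov, 2003; Chernozhukov, Chetverikov and Kato, 2017).
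- **(F3)** For symmetric convex $K\subset\mathbb R^d$, the standard Gaussian measure of $\operatorname{diag}(e^{t_1},\dots,e^{t_d})K$ is log-concave in $(t_1,\dots,t_d)$ (Cordero-Erausquelin, Fradelizi and Maurey, 2004).
- **(F4)** For a standard Gaussian $k\times k$ matrix $G$, the variable $2^{2/3}k^{1/6}(\|G\|-2\sqrt k)$ converges to $\mathrm{TW}_1$ (Johnstone, 2001). For every $\epsilon>0$, with probability tending to one, the empirical law of the $2k$ numbers $\pm\sigma_j(G)/\sqrt k$ is within Kolmogorov distance $k^{-1+\epsilon}$ of the semicircle law on $[-2,2]$. This is the counting form of the rigidity bound (1.13) of Ajanki, Erdős and Krüger (2014).
- **(F5)** For $n$ i.i.d. centered vectors $\zeta_i\in\mathbb R^d$ with identity covariance, the error of the normal approximation over convex sets is at most $400d^{1/4}E\|\zeta_1\|^3/\sqrt n$ (Bentkus, 2003). The Gaussian surface area of a convex set in $\mathbb R^d$ is at most $4d^{1/4}$ (Ball, 1993).

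We also need three elementary facts about a uniform point $\omega\in\mathbb S^{d-1}$. First, the even moments of $\omega_1$ are at most those of $N(0,1/d)$. Second,
$$
\Pr(\omega_1\ge x)\le(1-x^2)^{(d-1)/2},\qquad 0\le x\le1.\tag{2}
$$
This follows by substituting $\sin a=\sqrt{1-x^2}\,\sin b$ in the cap integral $\int_0^{\arccos x}\sin^{d-2}a\,da$. Third, for positive definite $Q$, the vector $Q^{-1/2}\omega/\|Q^{-1/2}\omega\|$ has density
$$
x\mapsto\det(Q)^{1/2}(x^\top Qx)^{-d/2}\tag{3}
$$
with respect to the uniform law.

Lastly, let $\mathcal E\subset\mathbb S^{k-1}\times\mathbb S^{k-1}$ have measure $p$, with row and column sections of measures $p_1(u)$ and $p_2(v)$. Pairs $(u_j,v_l)$ with no common direction are independent. Chebyshev's inequality therefore gives
$$
\Pr\{\text{no }(u_j,v_l)\text{ lies in }\mathcal E\}\le\frac{B^2p+B^3E\{p_1(u)^2+p_2(v)^2\}}{(B^2p)^2}.\tag{4}
$$

### A.1 Proof of Proposition 1

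By (F1), the rejection probability is at most
$$
\Pr\{\sqrt{1+\eta^2}\,T(g)>c\}\le\Pr\{T(g)>c-c\eta^2/2\}.
$$
A union bound gives $c\le\sqrt{2\log(2N/\alpha)}$. Now apply (F2) to the $2N$ variables $\pm\langle e_j,g\rangle$. $\square$

### A.2 Proof of Theorem 1

Rescale so that $I\preceq\Sigma\preceq\kappa I$, and write $G=\Sigma^{1/2}g$.

For the lower bound, give $\Theta$ i.i.d. $N(0,4\theta^2/k^2)$ entries. Then $\|\Theta\|_F\ge\theta$ with probability tending to one. Proposition 1, with $\vartheta=\Sigma^{-1/2}\Theta$, bounds the average power by $\alpha+C\theta^2k^{-2}\log B$.

For the upper bound, suppose $\theta=\|\Theta\|_F$ satisfies $\theta^2k^{-2}\log B\to\infty$. For $w=(u,v)$, put
$$
\tau_w=\|\Sigma^{1/2}(uv^\top)\|_F\in[1,\sqrt\kappa],\qquad e_w=\Sigma^{1/2}(uv^\top)/\tau_w,\qquad V_w=\langle e_w,g\rangle .
$$
Let $t_K$ solve $B^2\bar\Phi(t_K)=K$. For fixed $K,K'$, we have $t_K^2\sim4\log B$ and $t_K-t_{K'}=O(\log^{-1/2}B)$. For $K\ge1$, also $t_K^2\le4\log B\le(1-\delta)k/\kappa$. A union bound gives $c_B\le t_{\alpha/2}$.

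**Step 1.** We find a set of pairs that carry signal. Under $\mu$, the variable $u^\top\Theta v$ is symmetric, with second moment $\theta^2/k^2$ and fourth moment at most $9\theta^4/k^4$. By the Paley–Zygmund inequality,
$$
S=\{(u,v):u^\top\Theta v\ge\theta/(2k)\}
$$
has measure at least $1/32$. On $S$, the standardized signal is at least $\theta/(2k\sqrt\kappa)$, which is of larger order than $\log^{-1/2}B$. It thus suffices to find, with probability arbitrarily close to one, a sampled pair $w\in S$ with
$$
V_w>t_{\alpha/2}-O(\log^{-1/2}B).\tag{5}
$$

**Step 2.** We bound joint exceedance probabilities. For standard normal $V,V'$ with correlation $R$, and $t\ge1$,
$$
\Pr(V>t,V'>t)\le e^{-t^2/(1+|R|)},\qquad \Pr(V>t,V'>t)\le C\bar\Phi(t)^2e^{t^2|R|}.\tag{6}
$$
The first bound follows from $V+V'>2t$. For the second, Slepian's inequality lets us take $R\ge0$. If $R\le1/2$, replace the quadratic form in the density by its tangent plane at $(t,t)$ and integrate. This gives $Ct^{-2}e^{-t^2/(1+R)}$, which suffices. If $R>1/2$, use the first bound and $1/(1+R)\ge1-R+1/6$.

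Now let $R=\langle e_w,e_{w'}\rangle$, where $w'=(u',v')$. We have $|R|\le|u'^\top Wv'|$, where $W=\Sigma^{1/2}e_w$ satisfies $\|W\|_F^2\le\kappa$. Suppose first that $w'$ is independent of $w$. The moment comparison on the sphere, and Jensen's inequality over the singular values of $W$, give
$$
Ee^{y|R|}\le2Ee^{y^2\|W^\top u'\|^2/(2k)}\le2(1-\kappa y^2/k^2)^{-1/2},\qquad 0\le y<k/\sqrt\kappa.
$$
Taking $y=(1-\delta/2)k/\kappa$, we obtain
$$
E\{(1+k^2R^2)e^{t^2|R|}\}\le C\quad\text{whenever }t^2\le(1-\delta)k/\kappa.\tag{7}
$$

Suppose instead that $w$ and $w'$ share one direction, the other two being independent. Then $Ee^{y|R|}\le2e^{\kappa y^2/(2k)}$. Combine this with the first bound in (6) and the tangent inequality $1/(1+x)\ge8/9-4x/9$. For $1\le t^2\le k/\kappa$, we get
$$
\Pr(V_w>t,V_{w'}>t)\le2e^{-8t^2/9+8t^2/81}=2e^{-64t^2/81}.\tag{8}
$$

**Step 3.** We show that the exceedance set is usually large. We combine a second moment bound with Gaussian isoperimetry, a device used for spin glasses by Talagrand (2003). Fix $K\ge1$ and let $t=t_K$. The constants in this step do not depend on $K$. Define
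$$
\mathcal E(g,t)=\{w\in S:V_w>t\},\qquad p(g,t)=\mu\{\mathcal E(g,t)\},\qquad J(g)=\iint_{\mathcal E(g,t)^2}k^2R^2\,d\mu\,d\mu.
$$
We have $Ep(g,t)\ge K/(32B^2)$. By (6) and (7), $E\{p(g,t)^2+J(g)\}\le CK^2/B^4$. By the Paley–Zygmund and Markov inequalities, there is a set $\mathcal G$ of Gaussian measure at least $c$ on which
$$
p(g,t)\ge K/(64B^2),\qquad J(g)\le CK^2/B^4.
$$

For $g\in\mathcal G$, let $\nu$ be $\mu$ conditioned on $\mathcal E(g,t)$, and let $\Omega=\int e_w\otimes e_w\,d\nu$. Then
$$
\|\Omega\|^2\le\|\Omega\|_F^2=\iint R^2\,d\nu\,d\nu\le C/k^2.
$$
If $\|g'-g\|_F\le r$, it follows that $\int\langle e_w,g'-g\rangle^2d\nu\le Cr^2/k$. Markov's inequality under $\nu$ then gives
$$
p(g',t')\ge K/(128B^2),\qquad t'=t_K-C'r/\sqrt k.\tag{9}
$$
Given $\iota>0$, isoperimetry supplies an $r$, independent of $k$ and $K$, such that the $r$-neighborhood of $\mathcal G$ has Gaussian measure at least $1-\iota$. Thus (9) holds with probability at least $1-\iota$.

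**Step 4.** Apply (4) to $\mathcal E(g,t')$, conditionally on $g$. By (8), the expectation over $g$ of the $B^3$ term is at most
$$
4B^3e^{-64t'^2/81}=B^{-13/81+o(1)}\to0.
$$
Some sampled pair therefore lies in $\mathcal E(g,t')$ with probability at least $1-\iota-128/K-o(1)$. Since $t'=t_{\alpha/2}-O(\log^{-1/2}B)$, and $\iota$ and $K$ are arbitrary, this proves (5). $\square$

### A.3 Proof of Theorem 2

Let
$$
H=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad\text{so that}\qquad D(z)=\det(zI-H)^{1/(2k)}.
$$
By Minkowski's determinant inequality, $z-\beta D(z)$ is jointly convex in $(z,A)$ on $\{z\ge\|A\|\}$. Hence $F_\beta$ is convex. It is also absolutely homogeneous. The stated bounds follow from $D(z)\le z$ and $D(\sigma_1)=0$, so $F_\beta$ is a norm. The infimum is attained at some $z\le\sigma_1/(1-\beta)$, and therefore
$$
|F_\beta(A)-F_{\beta'}(A)|\le C\sigma_1|\beta-\beta'|\quad\text{for }\beta,\beta'\le e^{-c_0}.\tag{10}
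$$

We may assume that $A\ne0$ and $k$ is large. We may also assume $\beta\ge1/k$. Indeed, for larger $B$ we have $T_{B'}(A)\le T_B(A)\le\sigma_1$ with $B'=\lfloor k^{k/2}\rfloor$, and both corresponding norms lie in $[(1-2/k)\sigma_1,\sigma_1]$.

Write a uniform point of $\mathbb S^{2k-1}$ as $x=(\sqrt\lambda\,u,\sqrt{1-\lambda}\,v)$. Here $(u,v)\sim\mu$, and $\lambda\sim\mathrm{Beta}(k/2,k/2)$ is independent of $(u,v)$. Then $x^\top Hx=\zeta\,u^\top Av$, where $\zeta=2\sqrt{\lambda(1-\lambda)}\le1$. Since $E(1-\zeta^2)=1/(k+1)$, we have $\Pr(\zeta\ge1-2/k)\ge1/2$.

**Step 1.** We bound $T_B(A)$ from above. For $z>\sigma_1$, (3) gives $E(z-x^\top Hx)^{-k}=D(z)^{-k}$. Put $\beta_-=\beta k^{-1/k}$. By Markov's inequality,
$$
\mu\{u^\top Av>z-\beta_-D(z)+2\sigma_1/k\}\le2\Pr\{z-x^\top Hx<\beta_-D(z)\}\le2\beta_-^k=\frac2{kB^2}.
$$
Take a union bound over pairs and signs, and then the infimum over $z$. With probability at least $1-4/k$, we obtain $T_B(A)\le F_{\beta_-}(A)+2\sigma_1/k$.

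**Step 2.** Put $\beta_+=\beta k^{3/k}$. We find a level $t\ge F_{\beta_+}(A)$ that is exceeded on a set of measure at least $ck/B^2$.

For $z>\sigma_1$, let $Q=zI-H$ and $q(\omega)=\omega^\top Q^{-1}\omega$, where $\omega$ is uniform on $\mathbb S^{2k-1}$. The law of $q$ has no atoms, and its median $m(z)$ is continuous in $z$. Projecting on the top eigenvector gives
$$
m(z)\ge\frac{c\|Q^{-1}\|}{k}=\frac{c}{k(z-\sigma_1)}.
$$
Since $D(z)\ge(z^2-\sigma_1^2)^{1/2}$, the product $D(z)m(z)$ tends to infinity as $z\downarrow\sigma_1$. It tends to one as $z\to\infty$. Choose $z$ with $D(z)m(z)=1/\beta_+$, write $D$ and $m$ for the values there, and set
$$
t=z-1/m=z-\beta_+D\ge F_{\beta_+}(A)>0.
$$

The function $q$ is $2\|Q^{-1}\|$-Lipschitz. Hence $q\le m(1+1/k)$ on a neighborhood of $\{q\le m\}$ of radius $c/k^2$. By spherical isoperimetry,
$$
\Pr\{m<q\le m(1+1/k)\}\ge c/k^2.
$$
On this event, the point $x=Q^{-1/2}\omega/\|Q^{-1/2}\omega\|$ satisfies $x^\top Hx=z-1/q\ge t$. The density (3) at this point is $(Dq)^k\le e\beta_+^{-k}$. So $\{x^\top Hx\ge t\}$ has uniform measure at least $c\beta_+^k/k^2$. As $\zeta\le1$,
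$$
\mu\{u^\top Av\ge t\}\ge c\beta_+^k/k^2=ck/B^2.\tag{11}
$$

**Step 3.** We remove the rows and columns with large sections. Since $m\le1/(z-\sigma_1)$, we have $(1-\beta_+)z\le t\le\sigma_1$. The assumption on $A$ then gives
$$
D/z\le\exp\{-\|A\|_F^2/(2kz^2)\}\le1-2\gamma
$$
for a constant $\gamma\in(0,1/2)$. Put
$$
y_*=1-t/z=\beta_+D/z,\qquad y_0=(1-\gamma)\beta_+.
$$
Then $y_0-y_*\ge\gamma y_*$ and $y_0\ge1/(2k)$.

For a given $u$, let $r=\|A^\top u\|$ and $y=(1-t^2/r^2)_+$. By (2), the section $\{v:u^\top Av\ge t\}$ has measure at most $y^{(k-1)/2}$. If $y>y_0$, substituting $r^2=t^2/(1-y)$ and $t=z(1-y_*)$ gives
$$
y(z^2-r^2)=z^2\Big\{y_*^2-\frac{(y-y_*)^2}{1-y}\Big\}\le(1-\gamma^2)\beta_+^2D^2.
$$
Consequently,
$$
y^{(k-1)/2}\le\sqrt{2k}\,(1-\gamma^2)^{k/2}\beta_+^k\cdot D^k(z^2-r^2)^{-k/2}.
$$
The last factor has mean one over $u$, by (3) applied to $z^2I-AA^\top$. Thus the rows with $y>y_0$ contribute $o(B^{-2})$ to (11). The same argument applies to columns.

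Remove these rows and columns. The remaining set has measure $p\ge ck/B^2$, and each of its sections has measure at most
$$
y_0^{(k-1)/2}\le\sqrt{2k}\,(1-\gamma)^{k/2}k^{3/2}/B\le1/B.
$$
By (4), it contains a sampled pair with probability at least $1-3/(B^2p)\ge1-C/k$. In that case $T_B(A)\ge F_{\beta_+}(A)$. Since $|\beta_\pm-\beta|\le C(\log k)/k$, Step 1 and (10) finish the proof. $\square$

### A.4 Proof of Theorem 3

Write $\beta=B^{-2/k}$, $F=F_\beta$ and $a_k=2^{-2/3}(1-\rho)k^{-1/6}$. For large $k$, we have $1-\rho\ge k^{-1/3+\delta}$.

**Step 1.** We prove (a). Apply the definition of $F$ to $G/\sqrt k$, and let $\sigma$ be the norm of this matrix. Put $h=k^{-2/3+\delta/4}$. By (F4), with probability tending to one, $|\sigma-2|\le h$ and the Kolmogorov distance is at most $k^{-1+\delta/4}$. We work on this event.

Let $U(z)$ be the integral of $\log|z-x|$ against the semicircle law. For $|z|\le2$, $U(z)=z^2/4-1/2$. For $z=y+1/y$ with $0<y\le1$, $U(z)=y^2/2-\log y$, and the derivative of $e^{U(z)-1/2}$ in $z$ is $e^{(y^2-1)/2}\le1$. It follows that
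$$
\begin{aligned}
e^{U(z)-1/2}&\le z-1&&\text{for }z\ge2,\\
e^{U(z)-1/2}&=z-1+O(h^{3/2})&&\text{for }|z-2|\le2h.
\end{aligned}\tag{12}
$$

Put $\ell_z(x)=\log\max(z-x,1/k)$. For $z\ge\sigma$, the average of $\ell_z$ over the signed singular values is at least $\log D(z)$, with equality if $z\ge\sigma+1/k$. The total variation of $\ell_z$ on $[-3,3]$ is $O(\log k)$. This average is therefore within $O(k^{-1+\delta/4}\log k)$ of the semicircle integral of $\ell_z$. That integral is $U(z)+O(h^{3/2}\log k)$, because the integrands differ only on an interval of length at most $2h$ at the edge, where the density is $O(\sqrt h)$.

Combining these bounds with (12), and writing $\epsilon_k=Ck^{-1+\delta/2}$, we obtain
$$
\beta D(z)\le\rho(1+\epsilon_k)(z-1)\quad\text{for all }z\ge\sigma,\qquad \beta D(\sigma+1/k)\ge\rho(1-\epsilon_k)(\sigma-1).
$$
Since $\rho(1+\epsilon_k)\le1$, the function $z-\rho(1+\epsilon_k)(z-1)$ is nondecreasing. The two inequalities thus give
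$$
F(G/\sqrt k)=(1-\rho)\sigma+\rho+O(\epsilon_k).
$$
The matrix $G$ meets the condition of Theorem 2 with probability tending to one. This proves the expansion in (a). Its error is $o_p(a_k)$, so (F4) gives the limit law.

**Step 2.** We replace the test by one based on $F$. Define
$$
c(x)=(2-\rho)\sqrt k+a_kx,\qquad\Psi_x(\Theta)=\Pr\{F(\Theta+G)\le c(x)\}.
$$
Let $x_\alpha$ be the upper $\alpha$ quantile of $\mathrm{TW}_1$, and fix $x<x_\alpha<x'$. The variable $F(G)$ does not depend on the directions, and $T_B(G)-F(G)=o_p(a_k)$. As $\mathrm{TW}_1$ has a continuous, strictly increasing distribution function, $\Pr\{c(x)<c_B<c(x')\}\to1$.

Suppose $\|\Theta\|\le12\sqrt k$. With probability tending to one, $\|\Theta+G\|\le15\sqrt k$ and, by (F1), $\|\Theta+G\|_F^2\ge k^2/2$. Theorem 2 then gives, uniformly over such $\Theta$,
$$
\Psi_x(\Theta)-o(1)\le1-\pi_B(\Theta)\le\Psi_{x'}(\Theta)+o(1).\tag{13}
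$$
Step 1 also shows that, for any fixed $x$ and any sequence $\lambda\ge1$,
$$
\Pr\{\lambda F(G)\le c(x)\}\to
\begin{cases}
\mathrm{TW}_1(x)&\text{if }(\lambda-1)k^{2/3}/(1-\rho)\to0,\\
0&\text{if }(\lambda-1)k^{2/3}/(1-\rho)\to\infty.
\end{cases}\tag{14}
$$

The function $\Psi_x$ is log-concave by Prékopa's theorem, and it is invariant under left and right orthogonal multiplication. Every contraction is a convex combination of orthogonal matrices. Therefore
$$
\Psi_x(\Theta W)\ge\Psi_x(\Theta)\quad\text{if }\|W\|\le1.\tag{15}
$$
Let $\bar\sigma(\Theta)$ be the mean singular value. Averaging over permutations of the singular values gives $\Psi_x\{\bar\sigma(\Theta)I\}\ge\Psi_x(\Theta)$. Together with (15), this yields
$$
\Psi_x(\Theta')\ge\Psi_x(\Theta)\quad\text{if }\|\Theta'\|\le\bar\sigma(\Theta).\tag{16}
$$

**Step 3.** We prove (b). Let $G'$ be an independent copy of $G$. With probability tending to one,
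$$
\bar\sigma(G')\ge\frac{\|G'\|_F^2}{k\|G'\|}\ge\frac{\sqrt k}6.
$$
Put $\eta=6\|\Theta\|/\sqrt k$. By (16),
$$
\Psi_x(\Theta)\ge E\Psi_x(\eta G')-o(1)=\Pr\{\sqrt{1+\eta^2}\,F(G)\le c(x)\}-o(1).
$$
Since $\eta^2=o\{(1-\rho)k^{-2/3}\}$, the right side tends to $\mathrm{TW}_1(x)$ by (14). Let $x\uparrow x_\alpha$ in (13), and recall that $\pi_B\ge\alpha$. This proves (b). Taking $\Theta=\theta k^{-1/2}I_k$ also proves the lower bound in (c).

**Step 4.** We prove the upper bound in (c). If $\|\Theta\|\ge12\sqrt k$, then by (F1) we may shrink $\Theta$ until equality holds. With probability tending to one,
$$
F(\Theta+G)\ge9(1-e^{-1/2})\sqrt k>3\sqrt k>c(x'),
$$
so the power tends to one by (13).

Now suppose $\|\Theta\|\le12\sqrt k$. By invariance, take $\Theta$ diagonal. Apply (15) with $W=G'/(3\sqrt k)$, which is a contraction with probability tending to one. The matrix $G+\Theta W$ has the law of $\Lambda G$, where $\Lambda=\{I+\Theta^2/(9k)\}^{1/2}$. Hence
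$$
\Psi_{x'}(\Theta)\le\Pr\{F(\Lambda G)\le c(x')\}+o(1).
$$
By (F3), this probability is log-concave in the logarithms of the diagonal entries of $\Lambda$. It is also symmetric in them. It therefore does not decrease when $\Lambda$ is replaced by $\lambda I$, with $\lambda=\det(\Lambda)^{1/k}$. (Bobkov, 2011, makes a related use of (F3).) Finally,
$$
\log\lambda=\frac1{2k}\sum_{j=1}^k\log\Big(1+\frac{\Theta_{jj}^2}{9k}\Big)\ge c\,\frac{\|\Theta\|_F^2}{k^2}.
$$
If $\|\Theta\|_F^2/\{(1-\rho)k^{4/3}\}\to\infty$, then (14) and (13) give $\pi_B(\Theta)\to1$. $\square$

### A.5 Proof of Theorem 4

Condition on the directions, and write $T(\cdot)=T_B(\cdot\,;\Sigma_0)$. Let $c_B$ be the critical value for $\Sigma_0$, and let $g$ be standard Gaussian. Since $T(\Sigma_0^{1/2}g)\le\|g\|_F$, we have $c_B\le k/\sqrt\alpha$.

As $\|\xi_i\|_F\le Ck$, we have $E\|\widehat\Sigma-\Sigma\|_F^2\le Ck^4/n=o(k^{-3})$. So there is $\epsilon_n=o(k^{-3/2})$ such that, with probability tending to one,
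$$
(1-\epsilon_n)\Sigma_0\preceq\widehat\Sigma\preceq(1+\epsilon_n)\Sigma_0.
$$
On this event $\widehat T=\{1+O(\epsilon_n)\}T(\widehat A)$, and (F1) gives $\widehat c=\{1+O(\epsilon_n)\}c_B$. The rejection event then lies between two events of the form $\{T(\widehat A)>c_B\pm o(k^{-1/2})\}$.

The sublevel sets of $T$ are convex. By (F5), replacing $\widehat A$ with $\Theta+\Sigma^{1/2}g$ changes the probabilities of these events by $O(k^{7/2}/\sqrt n)=o(1)$. Replacing $\Sigma^{1/2}g$ with $\Sigma_0^{1/2}g$ changes $T$ by at most $C\|\Sigma-\Sigma_0\|\,\|g\|_F=o_p(k^{-1/2})$.

The function $g\mapsto T(\Theta+\Sigma_0^{1/2}g)$ is a maximum of affine functions with unit gradients, so its gradient has norm one almost everywhere. By the coarea formula and the surface area bound in (F5), $T(\Theta+\Sigma_0^{1/2}g)$ has density at most $4\sqrt k$. Perturbations of size $o_p(k^{-1/2})$ are therefore negligible. None of these bounds depends on $B$, $\Theta$ or the directions. $\square$

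### A.6 Proof of Theorem 5

**Step 1.** We verify the conditions of Theorem 4. Clearly $\|\varphi\|^2\le2k$. Let $\bar\varphi,\bar\psi$ be the pseudo sample averages, and condition on $(Z,\bar\varphi,\bar\psi)$. For a matrix $W$, the variable $\langle W,\xi\rangle$ equals $\varphi(X)^\top W\psi(Y)$ plus an additive function of $X$ and $Y$. Under Lebesgue measure, the first term is orthogonal to all additive functions. The conditional variance is therefore at least $\|W\|_F^2/C_0$.

The conditional second moment is at most
$$
C_0\operatorname{tr}\{W^\top(I+\bar\varphi\bar\varphi^\top)W(I+\bar\psi\bar\psi^\top)\}.
$$
Given $Z$, the two averages are independent, and each has second moment matrix at most $C_0I$. Thus
$$
C_0^{-1}I\preceq\Sigma\preceq C_0(1+C_0)^2I.
$$
Theorem 4 applies uniformly over $\mathcal P_n$, with $\Sigma_0=\Sigma$. In particular, $\Pi_n(\varepsilon)\ge\alpha-o(1)$.

By (1) and the Bessel and Cauchy–Schwarz inequalities,
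$$
\|\Theta-\sqrt n\,(f_{jl})_{j,l\le k}\|_F\le\sqrt n\,e_Xe_Y\le\iota_n.\tag{17}
$$
Under $\mathcal H_0$, the total variation distance between $N(\Theta,\Sigma)$ and $N(0,\Sigma)$ is therefore $O(\iota_n)$. This proves the claim on the type-I error.

**Step 2.** We prove (a). Here $k=O(n^{1/(2s+1)})=o(n^{1/7})$ and $(\log B)/k\le c^{(2s+1)/(2s+2)}$. Theorem 1 therefore applies when $c$ is small. By (17) and smoothness,
$$
\|\Theta\|_F\ge\sqrt n(\varepsilon-k^{-s})-\iota_n.
$$
Since $\varepsilon k^s\to\infty$ and $n\log B\asymp k^{2s+2}$, we have $\|\Theta\|_F^2k^{-2}\log B\to\infty$, as required.

**Step 3.** For the lower bounds, let $(X,Y)$ be independent of $Z$, with density $1+f$. Let both generators be uniform, so they are exact. With $\Sigma_0=(1+1/M)^2I$, we have
$$
\|\Sigma-\Sigma_0\|\le4\|f\|_\infty+\|f\|_2^2.
$$
In (b) and (c) below, $s>3$ gives $\|f\|_\infty=o(n^{-1/4})=o(k^{-3/2})$. Theorem 4 then reduces the problem to isotropic noise, with $\Theta=\sqrt n\,(f_{jl})_{j,l\le k}$.

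For (b), let $r=\lceil(n\log B)^{1/(2s+2)}\rceil$, so that $\varepsilon r^s\to0$. Draw $f_{jl}$ independently from $N(0,4\varepsilon^2/r^2)$ for $j,l\le r$, and set the other coefficients to zero. With probability tending to one, $\varepsilon\le\|f\|_2\le3\varepsilon$. On this event, $\|f\|_\infty\le6r\varepsilon=o(r^{1-s})$, and the distribution belongs to $\mathcal P_n$ for large $n$. Proposition 1 bounds the average power by
$$
\alpha+Cn\varepsilon^2r^{-2}\log B+o(1)=\alpha+o(1).
$$

For (c), let $r=\lceil n^{1/(2s+4/3)}\rceil$ and
$$
f(x,y)=\varepsilon r^{-1/2}\sum_{r<j\le2r}\varphi_j(x)\varphi_j(y).
$$
Then $\|f\|_2=\varepsilon=o(r^{-s})$ and $\|f\|_\infty=o(r^{1/2-s})$, so the distribution belongs to $\mathcal P_n$ for large $n$. If $k\le r$, then $\Theta=0$. If $k>r$, then
$$
\|\Theta\|^2=n\varepsilon^2/r=o(r^{1/3})=o(k^{1/3}),
$$
and Theorem 3(b) applies because $1-\rho$ is bounded away from zero. In both cases the power tends to $\alpha$.

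For (d), let $r=\lceil n^{1/(2s+1)}\rceil$, and take $f_{jl}=\pm\varepsilon/r$ with independent uniform signs for $j,l\le r$. These distributions belong to $\mathcal P_n$ for large $n$. Let $f'$ be an independent copy of $f$. The likelihood ratio of the mixture against $f=0$ has second moment
$$
E(1+\langle f,f'\rangle)^n\le\cosh(n\varepsilon^2/r^2)^{r^2}\le\exp\{n^2\varepsilon^4/(2r^2)\}\to1.
$$
The total variation distance between the mixture and the null therefore tends to zero. $\square$
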